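# Exponential smoothed complexity of bounded-step descent methods and of a primal-dual interior point method for nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast local convergence in nonlinear optimization is proved at regular solutions, and regularity holds after almost every perturbation of the data. We show that perturbation need not make the fast phase start early. We construct $C^3$ functions of $n$ variables, with polynomially bounded second and third derivatives, that defeat every method which starts near the origin, takes bounded steps and achieves a Cauchy-type decrease. For *every* linear perturbation of norm at most $1/2$, such a method needs $2^{\Omega(\sqrt n)}$ iterations to approach a local minimizer. The bound is $2^{\Omega(n^{1/5})}$ if an arbitrary quadratic term of inverse polynomial size is also allowed. For line search methods with uniformly positive definite and bounded matrices, we also exclude polynomial bounds under general smooth perturbations. With such matrices and a centered starting point, both exponential bounds hold for the primal-dual interior point method of Yamashita and Yabe, for any merit function and any decreasing sequence of barrier parameters.

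## 1 Introduction

We study how many iterations a local method needs to get close to a local minimizer of the problem

$$(1)\qquad \text{minimize}\ \ f(x),\quad x\in\mathbf R^n,\qquad \text{subject to}\ \ g(x)=0,\quad Ex\ge0,$$

where $f$ and $g$ are smooth, possibly nonconvex, and $E$ selects some components of $x$. Let $A(x)$ be the Jacobian of $g$, let $w=(x,y,z)$ collect the variables and multipliers, and let $e$ be the vector of ones. Yamashita and Yabe [18] approach (1) through the shifted barrier KKT conditions

$$(2)\qquad r(w,\mu)\equiv\begin{pmatrix}\nabla f(x)-A(x)^Ty-E^Tz\\ g(x)+\mu y\\ X'z-\mu e\end{pmatrix}=0,\qquad X'=\operatorname{diag}(Ex).$$

Their search direction solves

$$(3)\qquad \begin{pmatrix}G&-A(x)^T&-E^T\\ A(x)&\mu I&0\\ \operatorname{diag}(z)E&0&X'\end{pmatrix}\Delta w=-r(w,\mu),$$

and $\mu$ is reduced once $\|r(w,\mu)\|\le M_c\mu$. Their global theory requires the matrices $G$ to be uniformly positive definite and bounded. Their superlinear theory applies near a solution that satisfies linear independence, strict complementarity and second order sufficiency. As is usual in the field, nothing bounds the number of iterations before the second theory applies.

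In the worst case no good bound can be expected. Finding a local minimizer of a quadratic program is NP-hard (Ahmadi and Zhang [2]), and finding an accurate KKT point is complete for PPAD $\cap$ PLS (Fearnley et al. [11]). Slow examples for descent methods are given by Cartis, Gould and Toint [4], Jarre [12] and Du et al. [8]. These results concern exact data. On the other hand, the regularity conditions hold for almost every perturbation of the data (Spingarn and Rockafellar [16]). One may therefore hope that a slightly perturbed problem is solved in polynomially many iterations, as in the smoothed analysis of Spielman and Teng [15].

This hope is justified for interior point methods in linear programming (Dunagan, Spielman and Teng [9]). Local search for Max-Cut has polynomial smoothed complexity on complete graphs [3] and quasi-polynomial smoothed complexity on all graphs [5, 10], and Roughgarden [14] raises the possibility of polynomial bounds for local search in general. Cortild and Cartis [7] recently studied the smoothed complexity of continuous methods, in particular on convex and gradient dominated functions. The closest negative result is that of Michel and Scott [13], who show that the discrete 3-FLIP method can take $2^{\Omega(\sqrt n)}$ steps on a graph with perturbed weights.

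In this paper we give a negative answer for nonlinear optimization. It holds for every perturbation in a ball and for every method in the following class.

**Assumption D**

Let $F$ be continuously differentiable and $\kappa\ge1$. A finite or infinite sequence $\{x_k\}$ is a *$\kappa$-descent sequence* of $F$ if there are numbers $\rho_k\ge0$ with $\rho_0\le\kappa$ such that $d_k=x_{k+1}-x_k$ and $\chi_k=(\|\nabla F(x_k)\|^2+\rho_k)^{1/2}$ satisfy

(D1) $\ \|d_k\|\le\kappa(1+\chi_k)$,

(D2) $\ F(x_{k+1})+\rho_{k+1}\le F(x_k)+\rho_k-\kappa^{-1}\chi_k\min\{\chi_k,\|d_k\|\}$. □

The steps may be random, and they may use complete knowledge of $F$. Three examples follow.

* *Line search methods.* Let $d_k=-\alpha_kG_k^{-1}\nabla F(x_k)$ with $K^{-1}I\preceq G_k\preceq KI$, and let $\alpha_k\in(0,1]$ satisfy Armijo's rule with a constant of at least $1/K$. Then
$$(4)\qquad \|d_k\|\le K\|\nabla F(x_k)\|,\qquad F(x_k)-F(x_{k+1})\ge K^{-3}\|\nabla F(x_k)\|\,\|d_k\|,$$
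so we can take $\rho_k=0$ and $\kappa=K^3$.
* *Trust region methods.* If the radii are bounded and the model Hessians are bounded above, the Cauchy decrease condition [6] gives (D2) with $\rho_k=0$. Our functions satisfy $\nabla^2F\preceq2I$ near the iterates, so exact Hessians and steps of negative curvature are allowed.
* *Momentum.* Let $d_k=-\alpha\nabla F(x_k)+\gamma d_{k-1}$ with $d_{-1}=0$, $0\le\gamma<1$ and $0<\alpha\le(1-\gamma)/4$. If $\nabla^2F\preceq2I$ and $\rho_k=\|d_{k-1}\|^2/(2\alpha)$, then $F+\rho$ decreases by at least $\|d_{k-1}\|^2+\|d_k\|^2$. This gives Assumption D with $\kappa$ depending only on $\alpha$ and $\gamma$.

For each $\kappa$ and each row of the following table, Theorem 2 gives a single function $f$. For every listed $p$, every $\kappa$-descent sequence of $f+p$ with $\|x_0\|\le\kappa$ stays at distance more than $1$ from all local minimizers for the stated number of iterations. The range of the iterates and the second and third derivatives of $f$ are polynomially bounded in $n$ and $\kappa$.

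| Perturbation $p$ | Iterations |
|---|---|
| linear, of norm at most $1/2$ | $2^{\Omega(\sqrt n)}$ |
| the same, plus a quadratic term of norm at most $1/(C\kappa^4n^2)$ | $2^{\Omega(n^{1/5})}$ |
| any function whose $j$-th derivative has norm at most $\frac12\ell^{1-j}$ for $1\le j\le D+2$, with $D\ge1$ fixed and $\ell$ large | $\ell^{D/10}$, with $n$ polylogarithmic in $\ell$ |

Theorem 3 transfers these bounds to the iteration (2), (3).

The idea is to make the method measure the perturbation and then cancel it. The relevant level set of $f$ is a tree of narrow valleys. At each fork the floor is nearly level, and Assumption D forces the iterates to take the side on which the perturbation slopes down. The branch taken records one bit of $p$. At a leaf, $p$ is known so accurately that $f$ can subtract it and present an exponentially long valley. When $p$ is nonlinear, recording a bit moves the iterate and so changes the slope being measured. Section 2 resolves this by a recursion on the order of the derivatives.

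Three ingredients are known. Embedding a graph into a function is standard in lower bounds [11, 17]. The long valley is a variant of Nesterov's Chebyshev–Rosenbrock function [12]. The length estimate in Lemma 7 follows the pattern of Łojasiewicz's argument [1].

Below, $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear form, and $e_i$ is a coordinate vector. For an index set $J$, $\mathbf R^J$ is the span of $e_i$, $i\in J$. Constants in $O(\cdot)$ are absolute, except in Section 5.

## 2 Identification of the perturbation

### 2.1 A schedule of moves on the integer lattice

Fix integers $D\ge0$ and $b\ge3$, and put $N=10b$ and $\delta=2^{1-N}$. We number the coordinates $0,1,\dots,n-1$. Coordinate $0$ serves as a clock.

A *move* in direction $i\ne0$ with sign $\epsilon=\pm1$ takes $a\in\mathbf Z^n$ to $a+\epsilon e_i+e_0$. It is either a *test* or a *shift*. The sign of a test is free and is called its outcome. The sign of a shift is determined by the schedule and the earlier outcomes.

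Define index sets

$$J_0=\{1,\dots,b\},\qquad J_{j+1}=J_j\cup\{0\}\cup M_j\cup M_j',$$

where $M_j$ and $M'_j$ are new disjoint blocks of $m_j$ indices each, with

$$m_0=bN,\qquad m_{j+1}=4N(|J_{j+1}|-1)m_j.$$

We assume $n\ge|J_{D+1}|$. The procedure $\mathrm A_j(M)$ is defined for $M\in\{M_j,M_j'\}$, and $T_j$ denotes its number of moves.

**Procedure $\mathrm A_0(M)$**

For each $i\in J_0$, repeat the following $N$ times.

Step 1. (Test) Make a test in direction $i$, with outcome $\epsilon$.

Step 2. (Record) Shift with sign $\epsilon$ in a direction of $M$ not yet used in this call.

Step 3. (Return) Shift with sign $-\epsilon$ in direction $i$. □

**Procedure $\mathrm A_{j+1}(M)$**

Perform $N$ rounds. In each round, do the following for every $i\in J_{j+1}\setminus\{0\}$ and both signs $\epsilon$.

Step 1. (First measurement) Call $\mathrm A_j(M_j)$.

Step 2. (Baseline) Make $48T_j$ shifts with sign $\epsilon$ in direction $i$.

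Step 3. (Second measurement) Call $\mathrm A_j(M'_j)$.

Step 4. (Return) Make $48T_j$ shifts with sign $-\epsilon$ in direction $i$.

Step 5. (Copy and clear) Treat the $2m_j$ outcomes of Steps 1 and 3 in turn. By one shift, add the outcome to a coordinate of $M$ not yet used in this call. By a second shift, subtract it from the coordinate of $M_j\cup M_j'$ that holds it. □

The *schedule* starts at $0$ and calls $\mathrm A_D(M_D),\mathrm A_{D-1}(M_{D-1}),\dots,\mathrm A_0(M_0)$. It has $T=T_0+\dots+T_D$ moves. Its possible runs form a rooted tree of depth $T$ that branches at the tests. We write $a_\nu$ for the position at node $\nu$.

**Lemma 1** *(i) Distinct nodes of equal depth have distinct positions. At a leaf, the coordinates in $J_0$ are zero.*

*(ii) We have $|J_1|\le22b^2$ and $|J_2|\le18000b^5$. For a constant $C(D)$, we have $|J_{D+1}|\le b^{C(D)}$ and $T\le C(D)|J_{D+1}|$.*

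*Proof.* By induction, $\mathrm A_j(M)$ makes $m_j$ tests, adds their outcomes to distinct coordinates of $M$, and restores all other coordinates except the clock. Hence at any time each coordinate is a fixed number plus at most one outcome. Both the number and the test that supplies the outcome depend only on the time. An outcome is always copied before it is cleared, so the position and the time determine all outcomes so far. This proves (i).

Part (ii) follows from the recursion for $m_j$, from $T_0=3m_0$, and from $T_{j+1}=2N(|J_{j+1}|-1)(98T_j+4m_j)$. □

From now on $b$ is so large, depending on $D$, that

$$(5)\qquad (19T)^{D+1}\delta\le20^{-b}.$$

This is possible by Lemma 1(ii). Given $\kappa\ge1$, we set

$$R=C_2\kappa^4T,\qquad S=TR,\qquad \tau=C_1\sqrt S.$$

The absolute constant $C_1\ge1$ is chosen to dominate the implied constants in the proofs of Lemma 4 and of (15) below. These do not depend on $C_2$ once $C_2$ is large. We then choose the absolute constant $C_2$ large enough that, in particular,

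$$(6)\qquad N\le T\le\tau,\qquad \kappa^2\tau\le10^{-4}R.$$

### 2.2 Accuracy of the measurements

For a perturbation $p$, define its Moreau envelope and a rescaled version by

$$\tilde p(a)=\min_y\left\{p(y)+\tfrac12\|y-a\|^2\right\},\qquad \bar p(\xi)=\tilde p(R\xi)/R.$$

Let $\Xi=\{\xi:\|\xi\|_1\le4T\}$ and $D'=\max\{3,D+2\}$. We denote by $\mathcal P$ the set of functions that satisfy the following.

**Assumption P**

(P1) $p\in C^{D'}(\mathbf R^n)$ and $p(0)=0$, and everywhere $\|\nabla p\|\le1$ and $\|\nabla^2p\|\le1/(2R)$.

(P2) On $\Xi$, we have $\|\nabla^j\bar p\|\le1$ for $1\le j\le D'$, and $\|\nabla^{D+2}\bar p\|\le\delta/2$. □

Under (P1), the minimizer $y(a)$ is the unique solution of $y+\nabla p(y)=a$, and $\nabla\tilde p(a)=\nabla p(y(a))$. Thus $\tilde p\in C^{D'}$, $\|\nabla\tilde p\|\le1$ and $\|\nabla^2\tilde p\|\le1/R$.

We attach to each node $\nu$ a set $\mathcal P_\nu\subset\mathcal P$. For a tuple $\alpha$ of indices, the *width* of the partial derivative $\partial^\alpha$ at $\xi$ is

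$$\omega_\nu(\alpha,\xi)=\sup\{|\partial^\alpha\bar p(\xi)-\partial^\alpha\bar p'(\xi)|:\ p,p'\in\mathcal P_\nu\}.$$

The root receives $\mathcal P$, and a shift leaves the set unchanged. Suppose that $\nu$ makes a test in direction $i$. Let $t_\nu$ be the mean of the infimum and the supremum of $\partial_i\bar p(a_\nu)$ over $\mathcal P_\nu$, and let

$$\eta_\nu=\delta+\sup_{|s|\le1}\omega_\nu((i,i),a_\nu+se_i).$$

Then $|t_\nu|\le1$ and $\eta_\nu\le3$. The child $\nu'$ with outcome $\epsilon$ receives the nonempty set

$$(7)\qquad \mathcal P_{\nu'}=\{p\in\mathcal P_\nu:\ \epsilon(\partial_i\bar p(a_\nu)-t_\nu)<3\eta_\nu\}.$$

Widths never increase along a run, and at a test

$$(8)\qquad \omega_{\nu'}(i,a_\nu)\le\tfrac12\omega_\nu(i,a_\nu)+3\eta_\nu.$$

Let $\Pi_j=J_0\times\dots\times J_j$ and $B_j(a)=\{a+\xi:\xi\in\mathbf R^{J_{j+1}},\ \|\xi\|_1\le2T_j\}$.

**Lemma 2** *Let a call of $\mathrm A_j$ in the schedule start at position $a$, and let $\eta\ge\delta$. Suppose that at the start all derivatives in $\Pi_{j+1}$ have width at most $\eta$ on $B_j(a)$. Then at the end of the call all derivatives in $\Pi_j$ have width at most $11T_j\eta$ at $a$.*

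*Proof.* Let $\psi=\bar p-\bar p'$ for two members of the current set. By the mean value theorem,

$$(9)\qquad |\partial^\alpha\psi(\xi)-\partial^\alpha\psi(a)|\le2T_j\eta\qquad(\alpha\in\Pi_j,\ \xi\in B_j(a)).$$

We show that the relevant width $u$ at $a$ is replaced $N$ times by a number at most $u/2+5T_j\eta$. Initially $u\le2$, so finally $u\le\delta+10T_j\eta\le11T_j\eta$.

Let $j=0$, and let $u$ be the width of $\partial_i$ at $a$. At a test in direction $i$ we have $\eta_\nu\le2\eta$. By (8) and two uses of (9), the new width at $a$ is at most

$$\tfrac12(u+2T_0\eta)+6\eta+2T_0\eta\le u/2+5T_0\eta.$$

Let $j\ge1$, and let $u$ be the largest width at $a$ over $\Pi_j$ at the start of a round. By (9), these derivatives have width at most $\eta'=u+2T_j\eta$ on $B_j(a)$. Fix $i$ and $\epsilon$, and let the calls in Steps 1 and 3 start at $a'$ and $a''$. The sets $B_{j-1}(a')$ and $B_{j-1}(a'')$ lie in $B_j(a)$. By induction, after Step 3 we have

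$$|\partial^\beta\psi(a')|,\ |\partial^\beta\psi(a'')|\le11T_{j-1}\eta'\qquad(\beta\in\Pi_{j-1}).$$

Moreover $a''-a'=48T_{j-1}(\epsilon e_i+e_0)+\xi'$, where $\xi'\in\mathbf R^{J_j}$ and $\|\xi'\|_1\le2T_{j-1}$. So there is a point $\xi$ between $a'$ and $a''$ with

$$48T_{j-1}\,|(\epsilon\partial_i+\partial_0)\partial^\beta\psi(\xi)|\le22T_{j-1}\eta'+2T_{j-1}\eta'.$$

Using (9) again, we obtain

$$|(\epsilon\partial_i+\partial_0)\partial^\beta\psi(a)|\le\eta'/2+4T_j\eta=u/2+5T_j\eta.$$

At the end of the round this holds for all $i\in J_j\setminus\{0\}$ and both signs. Half sums and half differences give the same bound for every derivative in $\Pi_j$. □

**Lemma 3** *If $\nu$ is a leaf, then $\omega_\nu(i,a_\nu+\xi)\le20^{-b}$ for all $i\in J_0$ and all $\xi\in\mathbf R^{J_0}$ with $\|\xi\|_\infty\le2$.*

*Proof.* Let $a^{(j)}$ be the position at which the outermost call $\mathrm A_j(M_j)$ of the schedule starts, and put $\Xi_j=\Xi\cap(a^{(j)}+\mathbf R^{J_{j+1}})$. These convex sets have $l_1$ diameter at most $8T$. They satisfy $\Xi_0\subset\dots\subset\Xi_D$ and $B_j(a^{(j)})\subset\Xi_j$.

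Suppose that before this call the widths over $\Pi_{j+1}$ are at most $\eta$ on $\Xi_j$, where $\eta\ge\delta$. By Lemma 2 and the mean value theorem, after the call the widths over $\Pi_j$ are at most $19T\eta$ on $\Xi_j$. For $j=D$ we can take $\eta=\delta$ by (P2). Hence the final widths over $\Pi_0$ are at most $(19T)^{D+1}\delta$ on $\Xi_0$. This set contains the points in the statement, and (5) applies. □

## 3 Construction of the objective function

### 3.1 Pieces

Fix a convex $C^\infty$ function $W$ with $W=0$ on $(-\infty,0]$, $0\le W''\le1$, and $W''=1$ on $[1,\infty)$. Put

$$U(s)=-4s+W(-s)+W(s-R).$$

Fix an even convex $C^\infty$ function $V$ with $V=0$ on $[-R/2,R/2]$, $V'=20$ on $[3R/4,\infty)$, and $V'',V'''=O(1/R)$. For each node choose some $p_\nu\in\mathcal P_\nu$.

A *piece* $P$ consists of an affine subspace $E_P$, a *core* $\Gamma_P\subset E_P$, an *entry* $z\in\Gamma_P$, and a function $h_P$ on $E_P$ with $h_P(z)=H_P$. There are three types.

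A **ramp** in the unit direction $v$ has $E_P=z+\mathbf Rv$, core $[z,z+Rv]$, exit $z+Rv$, and

$$h_P(z+sv)=H_P+U(s).$$

A **fork**, for a node $\nu$ that tests direction $i$, has $z=Ra_\nu$ and $E_P=z+\mathbf Re_i$. Its core is $[z-Re_i,z+Re_i]$, both endpoints are exits, and

$$h_P(z+se_i)=H_P-\big[\tilde p_\nu(z+se_i)-\tilde p_\nu(z)-s\,\partial_i\tilde p_\nu(z)\big]-t_\nu s-\frac{\eta_\nu s^2}{R}-V(s)+W(|s|-R).$$

A **maze**, for a leaf $\nu$, has $z=Ra_\nu$, $E_P=z+\mathbf R^{J_0}$, core $z+[0,R]^2\times[-R,R]^{b-2}$, and no exit. With $\beta(s)=\sqrt{1+s^2}-1$ and $\varrho_i(v)=v_{i+1}/R-\sin(6\pi v_i/R)$, we put

$$h_P(z+v)=H_P-\tilde p_\nu(z+v)+\tilde p_\nu(z)+U(v_1)+U(v_2)+\frac{R^2}{4000}\sum_{i=2}^{b-1}\beta(\varrho_i(v)).$$

Each node $\nu$ owns one piece with entry $Ra_\nu$. It is a fork if $\nu$ tests, a ramp in direction $\epsilon e_i$ if $\nu$ shifts in direction $i$ with sign $\epsilon$, and a maze if $\nu$ is a leaf. Each node other than the root also owns the ramp from $R(a_\nu-e_0)$ to $Ra_\nu$. The pieces owned by $\nu$ are *compatible* with $p$ if $p\in\mathcal P_\nu$.

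If an exit $z$ of $P$ is the entry of $P'$, we call $P'$ a *successor* of $P$ and $z$ their *junction*. We set

$$(10)\qquad H_{P'}=h_P(z)-10^4,$$

starting from $H_P=0$ at the root.

The points $a_\nu$ and $a_{\nu}-e_0$ used here are all distinct. This follows from Lemma 1(i) and the fact that their coordinate sums are even and odd, respectively. Maze cores have the largest clock value, and distinct leaves differ outside $J_0$. Therefore two cores meet only at a junction. Since cores are boxes with vertices in $R\mathbf Z^n$, disjoint cores are at distance at least $R$. At a junction the two subspaces are orthogonal, because exactly one of them is in the clock direction.

Every $h_P$ satisfies $\nabla^2h_P\succeq-\frac12I$. Indeed, the last term of a maze has a tridiagonal Hessian of norm less than $1/4$, and all other nonconvex terms have Hessians of norm $O(1/R)$. Hence

$$q_P(x)=\min_{a\in E_P}\left\{h_P(a)+\tfrac12\|x-a\|^2\right\}$$

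is attained at a unique point $\pi_P(x)$. The function $q_P$ is $C^3$, and

$$(11)\qquad \nabla q_P(x)=x-\pi_P(x),\qquad \|\nabla h_P(\pi_P(x))\|\le\|\nabla q_P(x)\|,\qquad -I\preceq\nabla^2q_P\preceq I.$$

We say that $P$ is *active* at $x$ if $q_P(x)\le30S$.

**Lemma 4** *(i) Let $P$ be active at $x$, and let $a=\pi_P(x)$. Then $\|x-a\|\le\tau$ and $\operatorname{dist}(a,\Gamma_P)\le\tau$. If $P$ is a maze with entry $z$, then also $|\varrho_i(a-z)|\le\tau/R$ for all $i$.*

*(ii) Let $P\ne P'$ be active at $x$ and $x'$ respectively, where $\|x-x'\|\le R/1000$. Then $P$ and $P'$ have a junction, and $x$ and $x'$ are within $R/100$ of it. In particular, at most two pieces are active at any point.*

*Proof.* Between entry and exit, $h_P$ changes by $O(R)$. At most $2T$ pieces precede $P$, so $|H_P|=O(S)$. Put $\gamma=\operatorname{dist}(a,\Gamma_P)$. We have

$$W(s)\ge\tfrac12\max\{s-1,0\}^2,\qquad \beta(s)\ge\tfrac13\min\{s^2,|s|\},\qquad \sum_i\beta(s_i)\ge\beta(\|s\|).$$

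The terms of $h_P$ that involve neither $W$ nor $\beta$ are at least $-O(S+\gamma)$, apart from $-O(\gamma^2/R)$ in a fork. Therefore

$$(12)\qquad h_P(a)\ge-O(S)+c\min\{\gamma^2,R\gamma\}$$

with an absolute $c>0$. In a maze, (12) remains true when half of the last sum is removed from $h_P$. Now (i) follows from $h_P(a)+\frac12\|x-a\|^2\le30S$, since $R^2/S\ge C_2$ is large.

In (ii), the two cores are at distance at most $4\tau+R/1000<R$, so they meet at a junction $z$. By orthogonality,

$$\|x-z\|\le\operatorname{dist}(x,E_P)+\operatorname{dist}(x,E_{P'})\le2\tau+R/1000.$$

The pieces form a tree, so no three of them have pairwise junctions. □

For $p\in\mathcal P$, put $\varphi_P=h_P+\tilde p$ on $E_P$. Consider the function $h_P(a)+\frac12\|x-a\|^2+p(x)$. Its minimum over $a$ is $q_P(x)+p(x)$, and its minimum over $x$ is $\varphi_P(a)$. It is strongly convex in $x$ with modulus at least $1/2$. Consequently

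$$(13)\qquad 0\le(q_P+p)(x)-\varphi_P(\pi_P(x))\le\|\nabla(q_P+p)(x)\|^2.$$

For a compatible fork, write $\varphi(s)=\varphi_P(z+se_i)$. On its core we have $|\partial_i^2(\tilde p-\tilde p_\nu)|\le\eta_\nu/R$, and so

$$(14)\qquad \varphi''(s)<0\ \ (|s|\le R),\qquad |\varphi'(s)-(\partial_i\tilde p(z)-t_\nu)|\le\tfrac32\eta_\nu\ \ (|s|\le R/2).$$

### 3.2 Joining the pieces

Take the function equal to $s^2+1/4$ for $|s|\le1/2$ and to $|s|$ otherwise. Mollify it with an even kernel of radius $1/(8\tau)$, and call the result $\vartheta$. Then $\vartheta$ is convex, $\vartheta(s)=|s|$ for $|s|\ge1$, and $\vartheta'''=O(\tau)$. Moreover $\vartheta''=2$ wherever $|\vartheta'|\le1-1/(2\tau)$.

Let $q(x)\le q'(x)$ be the two smallest of the values $q_P(x)$, and define

$$f_0=\tfrac12\big(q+q'-\vartheta(q-q')\big),\qquad f(x)=\Psi(f_0(x))+W(\|x\|-4S).$$

Here $\Psi$ is a concave nondecreasing $C^\infty$ function whose first three derivatives are $O(1)$. It is the identity up to $10S$ and constant from $20S$ on. Note that $q-1\le f_0\le q$. The function $f$ depends on the class $\mathcal P$, but not on the perturbation that is actually added.

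**Lemma 5** *The function $f$ is $C^3$ and coercive. It satisfies $f(0)\le0$, $f\ge-O(S)$ and $\nabla^2f\preceq I$, and its second and third derivatives are $O(\tau^4)$. For $p\in\mathcal P$, the function $F=f+p$ satisfies $F\ge-O(S)$ and $\nabla^2F\preceq2I$. If $F(x)<5S$, then $q(x)\le11S$, $\|x\|<4S$, and $f=f_0$ near $x$.*

*Proof.* Where $q>21S$, the function $\Psi(f_0)$ is constant. Where $q<25S$, Lemma 4(ii) shows that $f_0$ is locally built from at most two fixed active pieces. Their gradients have norm at most $\tau$. Their second and third derivatives are $O(1)$, by (11), (P2) and the implicit function theorem. This gives the smoothness and the derivative bounds.

The outer functions applied to the $q_P$ are concave and nondecreasing, with partial derivatives summing to at most $1$. So $\nabla^2\Psi(f_0)\preceq I$. All cores lie in the ball of radius $3S$, so the term $W(\|x\|-4S)$ vanishes wherever a piece is active. Its Hessian is also at most $I$.

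The lower bounds follow from (12) and from $F\ge\Psi(f_0)-4S-2$. The latter inequality also shows that $F(x)<5S$ implies $f_0(x)<10S$, which gives the last assertion. □

We call $x$ a *second order point* of $F$ if $\nabla F(x)=0$ and $\nabla^2F(x)\succeq0$. Every local minimizer is such a point.

**Lemma 6** *Let $p\in\mathcal P$, and let $x$ be a second order point of $F=f+p$ with $F(x)<5S$. Suppose that all pieces active at $x$ are compatible with $p$. Then a maze is active at $x$, and $e_2^Tx\ge R-1$.*

*Proof.* We first prove two claims about a piece $P$ and a successor $P'$ with junction $z$.

(a) *If $\|\nabla q_P(x)\|<2$ and $\|\pi_P(x)-z\|\le R/4$, then $q_{P'}(x)<q_P(x)-1$.*

Let $s$ be the signed distance beyond the exit $z$. For $|s|\le R/4$, the slope of $h_P$ is $W'(s)$ minus a number in $[4,35]$. By (11), $\pi_P(x)$ has $0<s<38$. Thus $\|x-z\|\le40$ and $q_P(x)\ge h_P(z)-35\cdot38$, while $q_{P'}(x)\le H_{P'}+800$. The claim follows from (10).

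(b) *If $\|\nabla q_{P'}(x)\|<2$ and $\|\pi_{P'}(x)-z\|\le R/4$, then $q_{P'}(x)<q_P(x)-1$.*

Near its entry, a ramp or a maze has a directional derivative at most $-3$. For a maze this comes from $U(v_1)$. So $P'$ is a fork and $P$ is a ramp orthogonal to it. With $s=\|\pi_{P'}(x)-z\|$, we have

$$q_{P'}(x)\le H_{P'}+9s+2,\qquad q_P(x)\ge h_P(z)-12+\tfrac12\max\{s-2,0\}^2.$$

The claim again follows from (10).

Now suppose that $q'(x)-q(x)\le1$. Then both pieces are active, and $x$ is near their junction by Lemma 4. By (a) and (b), the vectors $v=\nabla(q_P+p)(x)$ and $v'=\nabla(q_{P'}+p)(x)$ have norms in $[1,2\tau]$. Stationarity means $\lambda v+(1-\lambda)v'=0$ with $\lambda=(1-\vartheta')/2$. It follows that $\|v-v'\|\ge2$ and $\min\{\lambda,1-\lambda\}\ge1/(4\tau)$. Hence $\vartheta''=2$, and

$$\nabla^2F(x)\preceq2I-(v-v')(v-v')^T.$$

The right hand side has a negative eigenvalue, which is a contradiction.

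Therefore $F=q_P+p$ near $x$, where $P$ is the piece with the smallest value. Let $a=\pi_P(x)$. Stationarity gives $x=y(a)$ and $\|x-a\|=\|\nabla q_P(x)\|\le1$. For $a'\in E_P$ near $a$, we have

$$\varphi_P(a')\ge F(y(a'))\ge F(x)-o(\|a'-a\|^2)=\varphi_P(a)-o(\|a'-a\|^2).$$

So $a$ is a second order point of $\varphi_P$. If $P$ is a ramp, then $a$ lies beyond the exit, because $U'\le-4$ elsewhere. If $P$ is a fork, then $a$ lies beyond an exit by (14). In both cases Lemma 4(i) and (a) contradict the minimality of $q_P(x)$.

Thus $P$ is a maze. Write $a=z+v$, where now $z$ is its entry. Put $\lambda_i=R\beta'(\varrho_i(v))/4000$ for $2\le i<b$, and $\lambda_b=0$. By Lemma 3, the equation $\nabla\varphi_P(a)=0$ gives

$$|\lambda_{i-1}|\le6\pi|\lambda_i|+20^{-b}\quad(3\le i\le b),\qquad |U'(v_2)|\le6\pi|\lambda_2|+20^{-b}.$$

Since $6\pi<19$, we get $|U'(v_2)|\le1$. This forces $v_2>R$. □

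## 4 Lower bounds for descent methods

Let $p\in\mathcal P$, and let $\{x_k\}$ be a $\kappa$-descent sequence of $F=f+p$ with $\|x_0\|\le\kappa$. The root piece has value at most $\kappa^2/2$ at $x_0$. Hence $F(x_k)+\rho_k\le3\kappa^2\le S$ for all $k$. The bound $\nabla^2F\preceq2I$ gives $\|\nabla F\|^2\le4(F-\inf F)$, so $\chi_k^2=O(S)$ by Lemma 5. Together with (D1) and (6), this gives

$$(15)\qquad \|x_k\|<4S,\qquad \chi_k\le\tau,\qquad \|d_k\|\le R/1000.$$

Every $x$ within distance $1$ of an iterate has $F(x)\le S+\tau+1<5S$, so some piece is active there.

**Lemma 7** *If $x$ is within distance $1$ of an iterate, then all pieces active at $x$ are compatible with $p$.*

*Proof.* Suppose not. Then there is a test node $\nu$ with a child $\nu'$ such that $p\in\mathcal P_\nu\setminus\mathcal P_{\nu'}$, and a piece owned by $\nu'$ or by one of its descendants is active at $x$. Call such pieces *forbidden*. Let $P$ be the fork of $\nu$, with entry $z$ and direction $i$, and let $\epsilon$ be the outcome leading to $\nu'$. By (7) and (14), the function $\phi(s)=\varphi_P(z+\epsilon se_i)$ satisfies

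$$(16)\qquad \phi'(s)\ge\delta\qquad(0\le s\le R/2).$$

We first show that the sequence must climb this slope. For a point $y$ with an active piece, define $\lambda(y)$ as follows.

* If a forbidden piece is active at $y$, then $\lambda(y)=3R/8$.
* Otherwise, if $P$ is active at $y$, then $\lambda(y)$ is the projection of $\epsilon e_i^T(y-z)$ onto $[R/8,3R/8]$.
* In the remaining case, $\lambda(y)=R/8$.

By Lemma 4(ii), two points at distance at most $R/1000$ can have different values of $\lambda$ only if $P$ is the only active piece at both. We have $\lambda(x_0)=R/8$, and $\lambda=3R/8$ at the iterate near $x$. Let $l$ be the first index with $\lambda(x_l)=3R/8$, and let $j<l$ be the last with $\lambda(x_j)=R/8$.

For $j\le k\le l$, the fork $P$ is the only active piece at $x_k$. Writing $\pi_P(x_k)=z+\epsilon s_ke_i$, we have

$$s_k\in[0,R/2],\qquad s_j\le R/8+\tau,\qquad s_l\ge3R/8-\tau.$$

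Let $l'$ be the first index after $j$ with $s_{l'}>s_l-1$. Then $l'\le l$ and

$$(17)\qquad \|x_{l'}-x_j\|\ge R/4-4\tau-1.$$

Next we bound the length of this part of the sequence. Put

$$Y_k=F(x_k)+\rho_k-\phi(s_l)+\delta.$$

This sequence is nonincreasing, and $Y_l\ge\delta$ by (13). For $j\le k<l'$, (16) gives $\phi(s_l)-\delta\ge\phi(s_k)$. Hence $Y_k\le\chi_k^2\le\tau^2$ by (13) and (15).

By (D1), $\min\{\chi_k,\|d_k\|\}\ge\chi_k\|d_k\|/(\kappa(1+\chi_k))$. So (D2) yields

$$Y_k-Y_{k+1}\ge\frac{\min\{\chi_k,\chi_k^2\}}{2\kappa^2}\|d_k\|\ge\frac{\min\{\sqrt{Y_k},Y_k\}}{2\kappa^2}\|d_k\|.$$

Summing, we obtain

$$\sum_{k=j}^{l'-1}\|d_k\|\le2\kappa^2\int_\delta^{\tau^2}\frac{dY}{\min\{\sqrt Y,Y\}}\le2\kappa^2(N+2\tau)\le6\kappa^2\tau.$$

By (6), this contradicts (17). □

**Theorem 1** *Let $p\in\mathcal P$, and let $\{x_k\}$ be a $\kappa$-descent sequence of $f+p$ with $\|x_0\|\le\kappa$. If $x_l$ is within distance $1$ of a second order point of $f+p$, then $l\ge2^{b-2}$.*

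*Proof.* By Lemmas 6 and 7, a maze $P$ is active at the second order point, and coordinate $2$ of that point is at least $R-1$. Coordinate $2$ of the entry of $P$ is zero. So Lemma 4(ii) shows that $P$ is the only active piece at $x_l$.

The root piece is active at $x_0$. Let $j<l$ be the last index at which a piece other than $P$ is active. Then $x_{j+1}$ is within $R/100$ of the entry of $P$. For $j<k\le l$, put $u_i(k)=e_i^Tx_k/R$. By Lemma 4(i),

$$(18)\qquad |u_{i+1}(k)-\sin6\pi u_i(k)|\le(2+6\pi)\tau/R<0.01\qquad(2\le i<b).$$

By (15), each $u_i$ changes by at most $10^{-3}$ in one iteration.

Call a time interval a *crossing* of $u_i$ if $u_i\le1/12$ at one end and $u_i\ge5/12$ at the other. The interval $[j+1,l]$ is a crossing of $u_2$. During a crossing, $u_i$ passes within $10^{-3}$ of $1/12$, $3/12$ and $5/12$, in this order or in the reverse order. By (18), at these three times $u_{i+1}$ is at least $0.9$, at most $-0.9$, and at least $0.9$. Thus each crossing of $u_i$ contains two nonoverlapping crossings of $u_{i+1}$. It follows that $u_b$ has $2^{b-2}$ nonoverlapping crossings, each of which takes at least one iteration. □

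We now apply Theorem 1 to concrete perturbations. Put $L=C(D)\kappa^4n^2$, where $C(D)$ is sufficiently large. We use $D=0$ in case (a) and $D=1$ in case (b).

**Theorem 2** *Let $\kappa\ge1$, and consider any one of the following cases.*

*(a) $n$ exceeds an absolute constant, $p(x)=c^Tx$ with $\|c\|\le1/2$, and $k^*=2^{\sqrt n/5}$.*

*(b) $n$ exceeds an absolute constant, $p(x)=c^Tx+\frac12x^TQx$ with $\|c\|\le1/2$ and $\|Q\|\le1/L$, and $k^*=2^{n^{1/5}/8}$.*

*(c) $D\ge1$, $\ell$ is sufficiently large in terms of $D$ and $\kappa$, and $n$ is a suitable integer at most $(\log\ell)^{C(D)}$. The function $p\in C^{D+2}$ satisfies $\|\nabla^jp(x)\|\le\frac12\ell^{1-j}$ for $\|x\|\le\ell$ and $1\le j\le D+2$, and $k^*=\ell^{D/10}$.*

*Then there is a coercive $C^3$ function $f:\mathbf R^n\to\mathbf R$, independent of $p$, with*

$$f(0)-\inf f\le L,\qquad \nabla^2f\preceq I,\qquad \|\nabla^2f\|,\ \|\nabla^3f\|\le L^2,$$

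*such that the following holds for every listed $p$. Every $\kappa$-descent sequence of $f+p$ with $\|x_0\|\le\kappa$ stays in the ball of radius $L$, and this ball contains a local minimizer of $f+p$. For all $k<k^*$, the distance from $x_k$ to every second order point of $f+p$ exceeds $1$.*

*Proof.* In the three cases we take, respectively,

$$b=\lfloor(n/22)^{1/2}\rfloor,\qquad b=\lfloor(n/18000)^{1/5}\rfloor,\qquad b=\lceil(D/10)\log_2\ell\rceil+2,$$

and in case (c) we put $n=|J_{D+1}|$. Then $2^{b-2}\ge k^*$, and $n\ge|J_{D+1}|$ by Lemma 1(ii). The same lemma shows that $L$ exceeds any prescribed absolute multiple of $S$. The bounds on $f$ now follow from Lemma 5.

We may assume $p(0)=0$. Multiply $p(x)-\nabla p(0)^Tx$ by a fixed smooth cutoff function of $\|x\|/S$, equal to $1$ up to $6$ and to $0$ from $11$ on. Add the linear part back, and call the result $p^\circ$. On the ball of radius $12S$, $\|\nabla^2p\|$ is a sufficiently small multiple of $1/S$. Hence $p^\circ$ satisfies (P1).

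On $R\Xi$, the Moreau envelope of $p^\circ$ is determined by the equation $y+\nabla p(y)=a$. It is affine in case (a), and quadratic with Hessian of norm at most $1/R$ in case (b). So (P2) holds in these cases.

In case (c), the function $\hat p(y)=p(\ell y)/\ell$ has its first $D+2$ derivatives bounded by $1$ on the unit ball. The inverse of $y\mapsto y+\nabla\hat p(y)/\ell$ therefore has its first $D+1$ derivatives bounded in terms of $D$. By the chain rule, the rescaled envelope of $p^\circ$ has $j$-th derivative at most $C'(D)(R/\ell)^{j-1}$ on $\Xi$, for $2\le j\le D+2$. Now $R$ is polylogarithmic in $\ell$, and $\delta/2\ge2^{-30}\ell^{-D}$. So (P2) holds for large $\ell$.

The functions $f+p$ and $f+p^\circ$ agree on the ball of radius $6S$. By (15) and induction on $k$, the given sequence is a $\kappa$-descent sequence of $f+p^\circ$, and Theorem 1 applies. By Lemma 5, a global minimizer of $f+p^\circ$ lies in the ball of radius $4S$. It is a local minimizer of $f+p$. □

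Gaussian perturbations $c$ and $Q$ with sufficiently small inverse polynomial variance satisfy (a) or (b) with probability $1-e^{-\Omega(n)}$. Case (c) takes a more familiar form after a change of scale.

**Corollary 1** *Let $D\ge1$ and $K\ge1$, and let $\sigma>0$ be sufficiently small. There are $n\le(\log1/\sigma)^{C(D)}$ and a coercive function $f_\sigma$ on $\mathbf R^n$ with the following properties. Its second and third derivatives and the gap $f_\sigma(0)-\inf f_\sigma$ are bounded by $1$. If the first $D+2$ derivatives of $p\in C^{D+2}$ are bounded by $\sigma$ on the unit ball, then every sequence with $x_0=0$ that satisfies (4) for $F=f_\sigma+p$ needs at least $(2\sigma)^{-D/30}$ iterations to come within distance $\sigma$ of a local minimizer.*

*Proof.* Take $f$ from case (c) with $\kappa=K^3$ and $\ell=(2\sigma)^{-1/3}$, and put $f_\sigma(x)=\ell^{-4}f(\ell x)$. The bounds on $f_\sigma$ hold because $L^2\le\ell$. The function $p_\ell(\xi)=\ell^4p(\xi/\ell)$ is allowed in case (c). Since $\ell\ge1$, the points $\ell x_k$ satisfy (4) for $f+p_\ell$. The result follows from Theorem 2 and $1/\ell\ge\sigma$. □

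Consider any family of random functions $p_n$ such that, for each $D$, the first $D+2$ derivatives on the unit ball are polynomially bounded in $n$ with probability at least $1/2$. Polynomials of fixed degree with Gaussian coefficients are an example. Since $D$ is arbitrary in Corollary 1, line search methods have no iteration bound polynomial in $n$ and $1/\sigma$ under the perturbation $\sigma p_n$, either in expectation or with probability above $1/2$.

## 5 Lower bound for the interior point method

Let $K\ge1$ and $\theta=1/(4K)$. With $x=(u,t)\in\mathbf R^n\times\mathbf R$, we consider the following instance of (1):

$$(19)\qquad \text{minimize}\ \ \theta\big(f(u)+p(u,t)\big)+\zeta t\qquad\text{subject to}\ \ t\ge0.$$

The algorithm below includes Algorithm IP of [18] with its line search as the inner iteration, when $K$ bounds the constants of Assumption (G3) there. We place no condition on how the step size is selected, so the merit function plays no role.

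**Algorithm PD**

Step 0. (Initialize) Choose $M_c\in[1/K,K]$, $\mu\in(0,K]$ and $\|u\|\le1$. Set $z=\zeta$ and $t=\mu/\zeta$.

Step 1. (Barrier parameter) While $\|r(w,\mu)\|\le M_c\mu$, replace $\mu$ by any smaller positive number.

Step 2. (Direction) Choose a symmetric $G$ with $K^{-1}I\preceq G\preceq KI$, and solve (3).

Step 3. (Update) Choose any $\alpha\in(0,1]$ that keeps $t$ and $z$ positive. Replace $w$ by $w+\alpha\Delta w$ and go to Step 1. □

**Theorem 3** *There are constants $\kappa$ and $C_K$, depending only on $K$, with the following property. Take $f$, $L$ and $k^*$ from any case of Theorem 2, and put $\zeta=C_KL$. Let $p$ be any function on $\mathbf R^{n+1}$ that satisfies the conditions of that case. Then every run of Algorithm PD on (19) needs at least $k^*$ steps to bring $(u,t)$ within distance $1$ of a local minimizer.*

*Proof.* In this proof the constants in $O(\cdot)$ depend only on $K$, and $\zeta/\tau$ is large in terms of $K$. On the ball of radius $6S$ we have $\|\nabla p\|\le1$ and $\|\nabla^2p\|\le1$. Put $F(u)=f(u)+p(u,0)$ and $v=\theta\nabla F(u)$. The residual (2) has the components

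$$r_1=\theta\nabla_u(f+p),\qquad r_2=\zeta+\theta\partial_tp-z,\qquad r_3=tz-\mu.$$

With $\gamma=1/(16K^5)$, define

$$\rho=(\gamma/\theta)(r_2^2+r_3^2+3K\mu^2),\qquad \chi^2=\|\nabla F(u)\|^2+\rho.$$

We show by induction that $t\le1$ and that the iterates $u$ form a $\kappa$-descent sequence of $F$, with $\rho$ evaluated at Step 2. Initially $\rho=O(1)$.

Step 1 does not increase $\rho$. Indeed, there $|r_3|\le K\mu$. So lowering $\mu$ by $h$ raises $r_3^2$ by at most $3K\mu h$ and lowers $\mu^2$ by at least $\mu h$.

Now consider Steps 2 and 3. By the induction hypothesis and (15), we have $\|u\|<4S$ and $\chi\le\tau$. Hence $r_2=O(\tau)$ and $z\ge\zeta/2$. Since the test in Step 1 has failed, $\mu\le K\|r\|$. Therefore

$$t=(\mu+r_3)/z=O(\|r\|/\zeta),\qquad r_1=v+O(\|r\|/\zeta).$$

It follows that $\chi=O(\|r\|)$ and $\|r\|=O(\chi)$. The system (3) reads

$$G_{uu}\Delta u+G_{ut}\Delta t=-r_1,\qquad \Delta z=r_2+(G\Delta x)_t,\qquad z\Delta t+t\Delta z=-r_3.$$

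The first two equations give $\Delta u,\Delta z=O(\|r\|+|\Delta t|)$. Using the third, we obtain

$$(20)\qquad \Delta t=O(\|r\|/\zeta),\qquad \Delta z=O(\|r\|),\qquad \Delta u=-G_{uu}^{-1}v+O(\|r\|/\zeta).$$

For large $\kappa$ this gives (D1). The step stays in the ball of radius $5S$, and the new value of $t$ is at most $1$.

We mark new values by $+$. Since $\theta\nabla^2F\preceq I/(2K)$ and $\alpha\le1$, (20) gives

$$\theta F(u^+)\le\theta F(u)-\frac{\alpha}{2K}\|v\|^2+O(\alpha\|r\|^2/\zeta).$$

Furthermore, $r_2^+=(1-\alpha)r_2+\alpha\xi$ with $|\xi|\le2K\|\Delta x\|$, and $r_3^+=(1-\alpha)r_3+\alpha^2\Delta t\Delta z$. By convexity of the square and (20),

$$(r_2^+)^2+(r_3^+)^2\le(1-\alpha)(r_2^2+r_3^2)+4K^4\alpha\|v\|^2+O(\alpha\|r\|^2\tau/\zeta).$$

Adding $\gamma$ times this inequality to the previous one yields

$$\theta\big(F(u^+)+\rho^+-F(u)-\rho\big)\le-\alpha\Big(\frac{\|v\|^2}{4K}+\gamma r_2^2+\gamma r_3^2\Big)+O(\alpha\|r\|^2\tau/\zeta)\le-\tfrac12\gamma\alpha\|r\|^2.$$

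Since $\chi\|u^+-u\|=O(\alpha\|r\|^2)$, this proves (D2) for some $\kappa$ depending only on $K$. The induction is complete.

Finally, consider a local minimizer of (19) within distance $1$ of an iterate. The objective is strictly increasing in $t$ there, so this point has $t=0$, and its $u$ component is a local minimizer of $F$. The function $p(\cdot,0)$ satisfies the same conditions as $p$, so Theorem 2 applies. □

Problem (19) has a single constraint, which is strongly active at the minimizers in question. So the delay comes neither from dependent constraints nor from a failure of strict complementarity.

Our bounds concern the distance to a local minimizer, which must be small before a superlinear theory such as that of [18] applies. They are consistent with the known bounds, polynomial in $1/\varepsilon$, for reaching a residual of size $\varepsilon$, because the gradient is exponentially small on much of the floor of a maze. They do not cover unbounded steps, methods that give up (D2), or distant starting points. The function $f$ is not a polynomial of low degree, and we do not know whether the same bounds hold for such objectives.
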